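# Sharp Oracle Complexity of Gradient Norm Minimization in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant, how many stochastic gradients are needed to find a point where the gradient of a smooth convex function has norm at most $\varepsilon$. For smoothness $H$, initial distance $R$ and noise variance $\sigma^2$, the answer is
$$\sqrt{HR/\varepsilon}+\sigma^2\varepsilon^{-2}\log^2(HR/\varepsilon).$$
The bounds of Foster et al. (2019) placed the power of the logarithm between one and three. Our main result is the lower bound. It holds for all randomized algorithms, even with Gaussian noise and exact function values. The proof uses a multiscale objective and an oracle whose covariance follows the progress of the algorithm. An inexact proximal point method attains the bound, and also attains the optimal stochastic term for monotone equations.

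## 1 INTRODUCTION

The gradient norm is a standard measure of accuracy in stochastic optimization. It can be estimated from samples, and in dual formulations it measures constraint violation. We consider the problem
$$
\text{find }\hat x\in\mathbb R^d\ \text{ with }\ \mathbb E\|\nabla F(\hat x)\|\le\varepsilon,\qquad F(x)=\mathbb E f(x,\xi), \tag{1}
$$
where $F$ is convex and $H$-smooth. The algorithm observes unbiased gradient estimates with variance at most $\sigma^2$.

Suppose that a minimizer lies within distance $R$ of the starting point, and put $K=HR/\varepsilon$. Foster et al. (2019) showed that the optimal number $n^\star$ of queries satisfies
$$
\sqrt K+\frac{\sigma^2}{\varepsilon^2}\log K\ \lesssim\ n^\star\ \lesssim\ \sqrt K\log K+\frac{\sigma^2}{\varepsilon^2}\log^3K. \tag{2}
$$
Their lower bound comes from noisy binary search on a line, where each of $\log K$ scales costs $\sigma^2/\varepsilon^2$ samples. The gap in (2) leaves two questions.

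(i) Is (1) harder in high dimension than noisy binary search?

(ii) What is the exact order of $n^\star$?

We answer both.

- We prove that every randomized algorithm needs $\Omega(\sigma^2\varepsilon^{-2}\log^2K)$ queries. To our knowledge, this is the first improvement of the lower bound in (2). In our instances, reducing the initial gradient norm by a constant factor already has this cost.
- We give an algorithm using $O(\sqrt K+\sigma^2\varepsilon^{-2}\log^2K)$ queries, which determines $n^\star$. The same characterization holds when the initial function gap is bounded instead of the initial distance.
- We show that $\sigma^2\varepsilon^{-2}\log^2K$ is also the optimal stochastic term for Lipschitz monotone equations.

**Notations.** The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The letters $c,C$ denote positive universal constants that may change between occurrences. The relations $\lesssim$ and $\asymp$ hide only such constants. The standard basis vectors are $\mathbf e_i$.

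**Literature review.** Nesterov (2012) studied gradient norm minimization by regularization. Without noise, Carmon et al. (2021) proved lower bounds of order $\sqrt K$. Optimal methods appear in Kim and Fessler (2021) and Lan et al. (2023).

For stochastic gradients, Allen-Zhu (2018) introduced recursive regularization and obtained the term $\sigma^2\varepsilon^{-2}\log^3K$. Foster et al. (2019) accelerated that method and derived their lower bound from the search problem of Karp and Kleinberg (2007). Chen and Luo (2024) extended the approach to convex–concave problems, also with a cubed logarithm. Recent exact analyses of SGD (Grimmer and Shen, 2026; Condat and Richtárik, 2026) concern function values.

Our lower bound hides vectors in a large space, as in Woodworth and Srebro (2016), and uses the soft projection of Carmon et al. (2020). Arjevani et al. (2023) concentrate noise on the next undiscovered coordinate of a nonconvex chain. In our convex construction an algorithm may skip blocks or work on them out of order, so there is no single next coordinate. Allocating the noise in this situation is the main difficulty.

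## 2 MAIN RESULTS

We take the origin as the starting point and fix $\varepsilon>0$.

**Assumptions.**

**A1.** The function $F:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $\nabla F$ is $H$-Lipschitz.

**A2.** One of the following holds.

(a) $F$ has a minimizer of norm at most $R$. We then set $K=HR/\varepsilon$.

(b) $F(0)-\inf F\le\Delta$. We then set $K=H\Delta/\varepsilon^2$.

**A3.** At a query $x$, the oracle draws a fresh independent copy of $\xi$ and returns $f(x,\xi)$ and $\nabla f(x,\xi)$. For every $x$,
$$
\mathbb Ef(x,\xi)=F(x),\qquad \mathbb E\nabla f(x,\xi)=\nabla F(x),\qquad \mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2 .
$$

**Discussion of assumptions.** An algorithm chooses its queries and its output as arbitrary measurable functions of the previous answers and an independent random seed. It knows the constants in A1–A3. We define $n^\star$ as the smallest number of queries with which some algorithm solves (1) for all instances satisfying A1–A3, in all dimensions.

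### 2.1 Sharp oracle complexity

**Theorem 1.** *There is a universal constant $K_0$ such that, under either version of A2, for all $K\ge K_0$ and $\sigma\ge0$,*
$$
n^\star\asymp\sqrt K+\frac{\sigma^2}{\varepsilon^2}\log^2K .
$$

Theorem 1 follows from Theorems 2 and 3 below and the noiseless lower bound $n^\star\gtrsim\sqrt K$. Appendix C proves the latter for randomized algorithms, for completeness.

### 2.2 Lower bound

**Theorem 2.** *There are universal constants $c,C,K_0$ with the following property. Let $H,\varepsilon,\sigma>0$, $K\ge K_0$, and*
$$
n\le c\,\sigma^2\varepsilon^{-2}\log^2K .
$$
*There is a dimension $d\le(K+\sigma/\varepsilon)^C$ such that, for every randomized algorithm making $n$ queries in $\mathbb R^d$, some instance satisfies A1, A3, both versions of A2 with this $K$, and*
$$
\mathbb P\big(\|\nabla F(\hat x)\|>2\varepsilon\big)\ge3/4 .
$$
*The function $F$ is infinitely differentiable and $(H/K)$-strongly convex, with $\|\nabla F(0)\|\le64\varepsilon$. The gradient noise at each point is Gaussian. The conclusion remains true if the oracle also returns $F(x)$.*

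**Remark 1.** For a fixed regular problem, averaged SGD has a Gaussian limit determined by the Hessian and the noise covariance at the minimizer (Polyak and Juditsky, 1992). Its gradient is then asymptotically of order $\sigma/\sqrt n$. The squared logarithm is a finite-sample effect. In our instances it is produced by the covariance along the path to the minimizer.

*Proof sketch of Theorem 2.* Split $x$ into $L\asymp\log K$ blocks with geometrically decreasing length scales. Each block has a hidden direction. Until the block is aligned with that direction, it contributes a gradient of order $\delta\asymp\varepsilon/\sqrt L$. A successful algorithm must therefore align most blocks. If block $\ell$ receives noise of variance $\sigma_\ell^2$, finding its direction takes about $\sigma_\ell^2/\delta^2$ queries. A fixed division of the variance among the blocks yields a total of only $\sigma^2/\delta^2\asymp L\sigma^2/\varepsilon^2$.

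We let the division depend on the query. Let $s_\ell\in[0,1]$ measure the alignment of block $\ell$, and set
$$
w_1=u_1=1,\qquad w_{\ell+1}=w_\ell(\tfrac12+s_\ell),\qquad u_{\ell+1}=u_\ell+w_\ell s_\ell,\qquad U=u_{L+1}.
$$
Block $\ell$ receives variance of order $\sigma^2w_\ell/U$. Its hidden direction depends smoothly on $(w_\ell,u_\ell)$, and becomes independent of its former value once $u_\ell$ moves by $4w_\ell$. This prevents the algorithm from making useful discoveries at many scales at once. The separation of scales keeps $F$ convex.

Aligning block $\ell$ adds $w_\ell$ to the potential $U$ and costs about $\sigma^2w_\ell/(\delta^2U)$ queries. We show that these costs add up for every algorithm, which gives $\log U\lesssim n\delta^2/\sigma^2$. A small gradient requires $\log U\gtrsim L$. Hence $n\gtrsim L^2\sigma^2/\varepsilon^2$. Appendix A contains the complete argument. ∎

### 2.3 A matching algorithm

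We state the algorithm for an operator $G:\mathbb R^d\to\mathbb R^d$. The convex case is $G=\nabla F$. We also allow the following setting.

**A4.** The operator $G$ is monotone and $H$-Lipschitz, and has a zero of norm at most $R$. Each query returns a fresh unbiased estimate of $G(x)$ with variance at most $\sigma^2$. We set $K=HR/\varepsilon$.

Let $x_0=0$, $J=1+\lceil\log_4K\rceil$ and $\tau_j=4^{1-j}K/H$. At stage $j=1,\dots,J$, compute an approximation $x_j$ to the unique solution $\bar x_j$ of
$$
G(x)+(x-x_{j-1})/\tau_j=0. \tag{3}
$$
The output is $x_J$.

**Theorem 3.** *Let $K\ge2$. Assume either A1–A3 and put $\nu=1/2$, or A4 and put $\nu=1$. With the solvers for (3) specified in Appendix B, the algorithm satisfies $\mathbb E\|G(x_J)\|^2\le C\varepsilon^2$ and makes at most*
$$
C\big(K^\nu+\sigma^2\varepsilon^{-2}\log^2K\big)
$$
*queries.*

The analysis rests on the next lemma. For exact steps it reduces to the classical monotonicity of proximal residuals (Güler, 1991).

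**Lemma 1.** *If $G$ is monotone, then for every choice of $x_j$,*
$$
\|G(\bar x_{j+1})\|^2\le\|G(\bar x_j)\|^2+\|x_j-\bar x_j\|^2/\tau_{j+1}^2 .
$$

**Discussion.** Scheme (3) is an inexact proximal point method (Rockafellar, 1976). Geometrically increasing regularization was used by Allen-Zhu (2018), and Lan et al. (2023) used it to obtain a noiseless bound with no logarithm. Adding the stage errors by the triangle inequality requires accuracy $\varepsilon/J$ per stage, which leads to $J^3$. By Lemma 1 their squares add, so accuracy $\varepsilon/\sqrt J$ suffices. Gradients of convex functions are monotone, so Theorem 2 shows that the stochastic term is optimal under A4 as well.

## 3 CONCLUSION

The dimension-free complexity of finding small gradients in smooth stochastic convex optimization is $\sqrt K+\sigma^2\varepsilon^{-2}\log^2K$. Its stochastic term exceeds that of noisy binary search by a factor $\log K$. Our lower bound uses polynomially large dimension, a covariance that depends on the query, and sample functions that need not be convex. We do not determine the sharp complexity in fixed dimension, with query-independent noise, or with convex sample functions.

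## A Proof of Theorem 2

### A.1 Construction of the instances

We need two auxiliary maps. The first is $\rho(y)=y/\sqrt{1+\|y\|^2}$. Its Jacobian is symmetric, and direct differentiation gives
$$
\|\rho(y)\|\le1,\qquad(1+\|y\|^2)^{-3/2}I\preceq\rho'(y)\preceq I,\qquad\|\rho''(y)[h,h]\|\le6\|h\|^2 . \tag{4}
$$

For the second, fix $\varphi\in C^\infty(\mathbb R)$ that vanishes outside $(-1,1)$ and satisfies $\sum_{k\in\mathbb Z}\varphi(\cdot-k)^2=1$. Such a function is obtained by normalizing a bump that is positive on $(-1,1)$. For $w>0$ and $u\in\mathbb R$, put
$$
a(w,u)=\big(\varphi(\log_2w-k)\,\varphi(2^{-k}u-m)\big)_{k,m\in\mathbb Z}.
$$

**Lemma 2.** *We have $\|a(w,u)\|=1$, and the partial derivatives of $a$ of order $j\in\{1,2\}$ have norm at most $Cw^{-j}$. If $\langle a(w,u),a(w',u')\rangle\ne0$, then $w'\ge w/4$ and $|u-u'|\le4w$.*

*Proof.* Sum the squared coordinates over $m$ and then over $k$ to get the norm. At any point, at most four coordinates have a nonzero value or derivative, and their index $k$ satisfies $2^{k-1}<w<2^{k+1}$. This gives the derivative bounds. If two vectors share a nonzero coordinate $(k,m)$, then $w,w'\in(2^{k-1},2^{k+1})$ and $|u-u'|<2^{k+1}$. ∎

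The universal constants $\lambda\ge16$ and $A\ge4$ will be fixed in Lemma 3. Set $\vartheta=1/(4\lambda)$ and $\eta=\vartheta/8$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\vartheta]$ and to $1$ on $[2\vartheta,\infty)$.

Let $L$ be the largest integer with $2^{13}A^{L-1}\le K$. For $K_0$ large enough, $L\asymp\log K$. Define
$$
\delta=\frac{32\varepsilon}{\sqrt L},\qquad r_\ell=\frac{2\lambda\delta}{H}A^{L-\ell},\qquad N=(2L+1)(4^L+1).
$$

The dimension is $d=LD$, with $D$ chosen in (10). An instance is indexed by matrices $V=(V_1,\dots,V_L)$, where $V_\ell\in\mathbb R^{D\times N}$. We call $V$ *admissible* if $\|V_\ell^\top V_\ell-I\|\le\eta$ for all $\ell$.

For $x=(x_1,\dots,x_L)\in(\mathbb R^D)^L$, put $y_\ell=x_\ell/r_\ell$. Starting from $w_1=u_1=1$, define for $\ell=1,\dots,L$
$$
\begin{gathered}
a_\ell=a(w_\ell,u_\ell),\qquad z_\ell=V_\ell a_\ell,\qquad p_\ell=\langle\rho(y_\ell),z_\ell\rangle,\qquad s_\ell=\chi(p_\ell),\\
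w_{\ell+1}=w_\ell(\tfrac12+s_\ell),\qquad u_{\ell+1}=u_\ell+w_\ell s_\ell .
\end{gathered} \tag{5}
$$
Write $U=u_{L+1}$. By induction,
$$
u_\ell=w_\ell+\tfrac12\sum_{j<\ell}w_j,\qquad 2^{1-\ell}\le w_\ell\le u_\ell\le2^{\ell-1}. \tag{6}
$$
In particular, $a_\ell$ is supported on the indices $|k|\le L$, $0\le m\le4^L$. We regard it as a vector in $\mathbb R^N$, so that $V_\ell a_\ell$ is defined.

Let $\sigma_\ell=\sigma\sqrt{w_\ell/(8U)}$. By (6), $\sum_{\ell\le L}\sigma_\ell^2\le\sigma^2/4$. With independent $\xi_1,\dots,\xi_L\sim\mathcal N(0,I_D/D)$, set
$$
F(x)=\delta\sum_{\ell=1}^Lr_\ell\Big(\frac\lambda2\|y_\ell\|^2-p_\ell\Big),\qquad
f(x,\xi)=F(x)-\sum_{\ell=1}^Lr_\ell\,\sigma_\ell\,\langle\rho(y_\ell),\xi_\ell\rangle . \tag{7}
$$
These functions are defined and infinitely differentiable for every $V$, admissible or not.

All variables computed after $p_\ell$ in (5), and all $\sigma_k$, depend on $x_\ell$ only through $p_\ell$. We write $\partial_\ell$ for their derivative with respect to $p_\ell$, treated as a free variable with the other blocks fixed. We write $\nabla_\ell$ for the gradient in $x_\ell$.

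### A.2 Properties of the objective

**Lemma 3.** *There are universal constants $\lambda\ge16$, $B\ge1$ and $A=4B^2$ such that the following hold for every admissible $V$ and every $x$.*

*(a) $\frac{H}{4A^{L-1}}I\preceq\nabla^2F(x)\preceq HI$.*

*(b) $\nabla_\ell F=\delta\big(\lambda y_\ell-(1+\beta_\ell)\rho'(y_\ell)z_\ell\big)$, where $\beta_\ell=\sum_{k>\ell}(r_k/r_\ell)\,\partial_\ell p_k$ satisfies $|\beta_\ell|\le1/4$.*

*(c) $|\partial_\ell\sigma_k|\le B^L\sigma_k$ for all $k,\ell$.*

*Proof.* Let dots denote derivatives along a line with direction $h=(h_1,\dots,h_L)$. Put $b_\ell=\|h_\ell\|/r_\ell$, $q_1=0$ and $q_{\ell+1}=B(q_\ell+b_\ell)$. We show by induction that
$$
|\dot w_\ell|,\ |\dot u_\ell|\le w_\ell q_\ell,\qquad|\ddot w_\ell|,\ |\ddot u_\ell|\le w_\ell q_\ell^2 . \tag{8}
$$
This is clear for $\ell=1$. Assume it for $\ell$, and write $\theta=q_\ell+b_\ell$. Lemma 2 gives $\|\dot a_\ell\|\le Cq_\ell$ and $\|\ddot a_\ell\|\le Cq_\ell^2$. By (4) and $\|V_\ell\|\le2$,
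$$
|\dot p_\ell|\le C_0\theta,\qquad|\ddot p_\ell|\le C_0\theta^2, \tag{9}
$$
where $C_0\ge2$ depends only on $\varphi$.

Fix $\lambda=8C_0$, which also fixes $\chi$. Then $|\dot s_\ell|\le C_1\theta$ and $|\ddot s_\ell|\le C_1\theta^2$, where $C_1$ depends only on $C_0$ and $\chi$. Differentiating the last two formulas of (5) and using $w_\ell\le2w_{\ell+1}$ gives
$$
|\dot w_{\ell+1}|,\ |\dot u_{\ell+1}|\le(4+2C_1)w_{\ell+1}\theta,\qquad
|\ddot w_{\ell+1}|,\ |\ddot u_{\ell+1}|\le(4+6C_1)w_{\ell+1}\theta^2 .
$$
The induction closes with $B=4+6C_1+2C_0$.

(a) Since $A=4B^2$, we have $r_{\ell+1}q_{\ell+1}^2\le\frac12r_\ell(q_\ell^2+b_\ell^2)$. Summing gives $\sum_\ell r_\ell q_\ell^2\le\sum_\ell r_\ell b_\ell^2$. By (9),
$$
\sum_\ell r_\ell|\ddot p_\ell|\le4C_0\sum_\ell r_\ell b_\ell^2=\frac\lambda2\sum_\ell\frac{\|h_\ell\|^2}{r_\ell}.
$$
Thus $\ddot F$ lies between $1/2$ and $3/2$ times $\lambda\delta\sum_\ell\|h_\ell\|^2/r_\ell$. Substituting the values of $r_\ell$ proves (a).

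(b) The formula follows from the chain rule, because $z_\ell$ does not depend on $x_\ell$. When $p_\ell$ varies at unit speed, (8) and (9) hold at level $\ell$ with $q_\ell=0$ and $b_\ell=1$. Continue the induction with $b_k=0$ for $k>\ell$. This gives, for $k>\ell$,
$$
|\partial_\ell w_k|,\ |\partial_\ell u_k|\le B^{k-\ell}w_k,\qquad|\partial_\ell p_k|\le C_0B^{k-\ell}.
$$
Therefore $|\beta_\ell|\le C_0\sum_{j\ge1}(4B)^{-j}\le1/4$.

(c) The last display and $w_{L+1}\le U$ bound both $|\partial_\ell\log w_k|$ and $|\partial_\ell\log U|$ by $B^L$. ∎

For admissible $V$ we have $0.99\le\|z_\ell\|^2\le1.01$. Part (b) then gives $\|\nabla F(0)\|\le2\delta\sqrt L=64\varepsilon$. By part (a), $F$ satisfies A1 and is $(H/K)$-strongly convex. Its minimizer $x^\star$ satisfies
$$
\|x^\star\|\le\frac{2^8A^{L-1}\varepsilon}{H}\le\frac{K\varepsilon}H,\qquad
F(0)-F(x^\star)\le\frac{2^{13}A^{L-1}\varepsilon^2}{H}\le\frac{K\varepsilon^2}H .
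$$
So both versions of A2 hold.

**Lemma 4.** *If $V$ is admissible and $\|\nabla F(x)\|\le2\varepsilon$, then $U(x)>e^{L/8}$.*

*Proof.* Since $2\varepsilon=\delta\sqrt L/16$, at least $3L/4$ blocks satisfy $\|\nabla_\ell F\|\le\delta/8$. For such a block, Lemma 3(b) gives
$$
\lambda y_\ell=(1+\beta_\ell)\rho'(y_\ell)z_\ell+v,\qquad\|v\|\le1/8 .
$$
Hence $\|y_\ell\|\le1.6/\lambda\le0.1$, and $\rho'(y_\ell)\succeq0.98I$ by (4). Taking the inner product with $z_\ell$,
$$
\lambda\langle y_\ell,z_\ell\rangle\ge0.75\cdot0.98\cdot0.99-0.126>0.6 .
$$
It follows that $p_\ell\ge1/(2\lambda)=2\vartheta$, so $s_\ell=1$. Each of the other blocks multiplies $w$ by at least $1/2$. Therefore
$$
U\ge w_{L+1}\ge(3/2)^{3L/4}\,2^{-L/4}=(27/16)^{L/4}>e^{L/8}.\qquad∎
$$

### A.3 Properties of the oracle

Put $M=N+n$ and
$$
D=\Big\lceil24LM^2\eta^{-2}+8(n+1)L(AB)^{2L}\big(1+\sigma^2/\delta^2\big)\Big\rceil . \tag{10}
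$$
Since $L\lesssim\log K$ and $n\lesssim L^2\sigma^2/\varepsilon^2$, we have $d=LD\le(K+\sigma/\varepsilon)^C$.

Differentiating (7) gives
$$
\nabla_\ell f(x,\xi)=\delta\lambda y_\ell-\rho'(y_\ell)\big(\alpha_\ell z_\ell+\sigma_\ell\xi_\ell\big), \tag{11}
$$
where
$$
\alpha_\ell=\delta(1+\beta_\ell)+\gamma_\ell,\qquad
\gamma_\ell=\sum_{k=1}^L\frac{r_k}{r_\ell}\,(\partial_\ell\sigma_k)\,\langle\rho(y_k),\xi_k\rangle .
$$
Both $f-F$ and $\nabla f-\nabla F$ are linear in $\xi$, so they are centered Gaussian. For admissible $V$, Lemma 3(c) gives
$$
\mathbb E\gamma_\ell^2\le(AB)^{2L}\sigma^2/(4D). \tag{12}
$$
Consequently,
$$
\mathbb E\|\nabla f-\nabla F\|^2\le2\sum_\ell\sigma_\ell^2+4\sum_\ell\mathbb E\gamma_\ell^2\le\sigma^2,
$$
and A3 holds.

### A.4 Growth of the potential

Draw all entries of $V$ independently from $\mathcal N(0,1/D)$ and run the algorithm on (7). Let $x^1,\dots,x^n$ be its queries, let $\xi^1,\dots,\xi^n$ be the oracle's samples, and put $x^{n+1}=\hat x$. A superscript $t$ denotes evaluation at $x^t$, and at $\xi^t$ where relevant. Define
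$$
\Omega_\ell=[\,V_\ell,\ \xi_\ell^1,\dots,\xi_\ell^n\,]\in\mathbb R^{D\times M},\qquad
\zeta_\ell^t=(\alpha_\ell^ta_\ell^t,\ \sigma_\ell^t\mathbf e_t)\in\mathbb R^N\times\mathbb R^n .
$$
The matrices $\Omega_\ell$ are independent, with independent $\mathcal N(0,1/D)$ entries.

We have $p_\ell=\langle V_\ell^\top\rho(y_\ell),a_\ell\rangle$, and $\rho(y_\ell)$ is a scalar multiple of $x_\ell$. Hence $x^t$ and the products $(\Omega_k^\top x_k^t)_{k\le L}$ determine all scalars in (5) and their derivatives $\partial_\ell$. They therefore determine $F(x^t)$, $f(x^t,\xi^t)$ and every $\zeta_\ell^t$. By (11), the stochastic gradient is determined by $x^t$ and the products
$$
\Omega_\ell\zeta_\ell^t=\alpha_\ell^tz_\ell^t+\sigma_\ell^t\xi_\ell^t .
$$
The interaction thus has the form treated in Lemma 6 of Appendix D, even when exact function values are returned.

Let $\mathcal E$ be the event that the conclusions of Lemma 6 hold and $|\gamma_\ell^t|\le\delta/2$ for all $\ell$ and all $t\le n$. The conclusions of Lemma 6 imply that $V$ is admissible. The sample $\xi^t$ is independent of $(V,x^t)$, so (10), (12) and Chebyshev's inequality give
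$$
\mathbb P(\mathcal E^c)\le\frac18+\frac{nL(AB)^{2L}\sigma^2}{\delta^2D}\le\frac14 .
$$
On $\mathcal E$ we have $|\alpha_\ell^t|\le2\delta$.

**Lemma 5.** *Let $\omega=2^{11}\delta^2/(\vartheta\sigma)^2$. On $\mathcal E$, we have $U^{n+1}\le e^{5\omega n}$.*

*Proof.* **Step 1: the cost of aligning one block.** Fix $t\le n+1$ and $\ell$ with $s_\ell^t>0$, so that $p_\ell^t>\vartheta$. Let
$$
I=\{i<t:\ \langle a_\ell^i,a_\ell^t\rangle\ne0\}.
$$
Apply Lemma 6 and rescale $x_\ell^t$ to $\rho(y_\ell^t)$. We obtain $\zeta=\sum_{i<t}\theta_i\zeta_\ell^i$ with
$$
\|\zeta\|\le2,\qquad\|\Omega_\ell^\top\rho(y_\ell^t)-\zeta\|\le4\eta=\vartheta/2 .
$$
The last $n$ coordinates of $\zeta$ show that $\sum_{i<t}\theta_i^2(\sigma_\ell^i)^2\le4$. Also, $p_\ell^t$ is the inner product of $\Omega_\ell^\top\rho(y_\ell^t)$ with the unit vector $(a_\ell^t,0)$. Hence, by Cauchy–Schwarz,
$$
\frac\vartheta2<\sum_{i\in I}\theta_i\alpha_\ell^i\langle a_\ell^i,a_\ell^t\rangle\le2\delta\sum_{i\in I}|\theta_i|\le4\delta\Big(\sum_{i\in I}(\sigma_\ell^i)^{-2}\Big)^{1/2}.
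$$
In particular, $I$ is nonempty. For $i\in I$, Lemma 2 gives
$$
(\sigma_\ell^i)^{-2}=\frac{8U^i}{\sigma^2w_\ell^i}\le\frac{32U^i}{\sigma^2w_\ell^t}.
$$
Put $i_0=\min I$. The last two displays and Lemma 2 yield
$$
w_\ell^t\le\omega\sum_{i_0\le i<t}U^i,\qquad u_\ell^t\le u_\ell^{i_0}+4w_\ell^t . \tag{13}
$$

**Step 2: the costs add up.** We prove by induction on $\ell\le L+1$ that
$$
u_\ell^t\le1+5\omega\sum_{i<t}U^i\qquad\text{for all }t\le n+1. \tag{14}
$$
This holds for $\ell=1$. Assume it for $\ell$ and fix $t$. If $s_\ell^t=0$, then $u_{\ell+1}^t=u_\ell^t$ and there is nothing to prove. Otherwise, use (13) and the induction hypothesis at time $i_0$:
$$
u_{\ell+1}^t\le u_\ell^t+w_\ell^t\le u_\ell^{i_0}+5w_\ell^t\le1+5\omega\sum_{i<i_0}U^i+5\omega\sum_{i_0\le i<t}U^i .
$$
This proves (14). Taking $\ell=L+1$ gives $U^t\le1+5\omega\sum_{i<t}U^i$. Induction on $t$ then gives $U^t\le(1+5\omega)^{t-1}$. ∎

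### A.5 Completion of the proof

We have $\omega=2^{21}\varepsilon^2/(\vartheta^2\sigma^2L)$ and $L\asymp\log K$. For a small enough universal $c$, the assumption on $n$ therefore implies $5\omega n\le L/8$. By Lemmas 4 and 5, $\|\nabla F(\hat x)\|>2\varepsilon$ on $\mathcal E$.

The event $\mathcal E$ has probability at least $3/4$ and implies admissibility. Hence some admissible $V$ satisfies $\mathbb P(\mathcal E\mid V)\ge3/4$. By Sections A.2 and A.3, the corresponding instance has all the stated properties. ∎

## B Proof of Theorem 3

Write $g_j=G(\bar x_j)$. By (3), $x_{j-1}-\bar x_j=\tau_jg_j$.

### B.1 Proof of Lemma 1

Put $v=(x_j-\bar x_j)/\tau_{j+1}$. Then $\bar x_{j+1}-\bar x_j=\tau_{j+1}(v-g_{j+1})$, and monotonicity gives $\langle g_{j+1}-g_j,\,v-g_{j+1}\rangle\ge0$. Therefore
$$
\begin{aligned}
\|g_{j+1}\|^2-\|g_j\|^2&=2\langle g_{j+1}-g_j,g_{j+1}\rangle-\|g_{j+1}-g_j\|^2\\
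&\le2\langle g_{j+1}-g_j,v\rangle-\|g_{j+1}-g_j\|^2\le\|v\|^2 .\qquad∎
\end{aligned}
$$

### B.2 Bounds for the stages

In the convex case we use the AC-SA method of Ghadimi and Lan (2012). Let $\Phi$ be $\mu$-strongly convex and $\kappa\mu$-smooth, with minimizer $\bar x$ and gradient noise of variance at most $\sigma^2$. Started at $x$, AC-SA uses $m$ queries and returns $x'$ with
$$
\mathbb E\Phi(x')-\Phi(\bar x)\le C\Big(\frac{\kappa\mu\|x-\bar x\|^2}{m^2}+\frac{\sigma^2}{\mu m}\Big).
$$
By strong convexity, it satisfies
$$
\mathbb E\|x'-\bar x\|^2\le C\Big(\frac{\kappa^{2\nu}\|x-\bar x\|^2}{m^2}+\frac{\sigma^2}{\mu^2m}\Big) \tag{15}
$$
with $\nu=1/2$. Under A4 we use stochastic extragradient. By Lemma 7, it satisfies (15) with $\nu=1$ after $2m$ queries.

For (3), the parameters are $\mu=1/\tau_j$ and $\kappa_j=1+H\tau_j\le5K4^{1-j}$. Start the solver at $x_{j-1}$ and take
$$
m_j=\lceil j\kappa_j^\nu+J\sigma^2/\varepsilon^2\rceil .
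$$
The total number of queries is at most $2\sum_jm_j\le C(K^\nu+J^2\sigma^2/\varepsilon^2)$.

We first check that $\|g_1\|\le\varepsilon$. Note that $\bar x_1=-\tau_1g_1$. If $G(x^\star)=0$ with $\|x^\star\|\le R$, then $\langle g_1,\bar x_1-x^\star\rangle\ge0$ gives $\|g_1\|\le R/\tau_1=\varepsilon$. Under A2(b), convexity gives $\tau_1\|g_1\|^2\le F(0)-F(\bar x_1)\le\Delta=\tau_1\varepsilon^2$.

Let $e_j=(x_j-\bar x_j)/\tau_j$. Applying (15) conditionally on $x_{j-1}$,
$$
\mathbb E\|e_j\|^2\le C\big(j^{-2}\,\mathbb E\|g_j\|^2+\varepsilon^2/J\big). \tag{16}
$$
Lemma 1 and $\tau_j=4\tau_{j+1}$ now give
$$
\mathbb E\|g_{j+1}\|^2\le(1+Cj^{-2})\,\mathbb E\|g_j\|^2+C\varepsilon^2/J .
$$
The product $\prod_j(1+Cj^{-2})$ is finite, so $\mathbb E\|g_J\|^2\le C\varepsilon^2$. Finally, $H\tau_J\le1$ implies $\|G(x_J)\|\le\|g_J\|+\|e_J\|$, and (16) completes the proof. ∎

## C Proof of Theorem 1

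For the upper bound, apply Theorem 3 with $\varepsilon$ divided by a universal constant. Theorem 2 gives $n^\star\gtrsim\sigma^2\varepsilon^{-2}\log^2K$. It remains to show that $n^\star\gtrsim\sqrt K$ for an exact oracle. We use the classical chain construction, with a flat zone as in Woodworth and Srebro (2016).

Let $n\ge1$ and $N=n+1$, and suppose that $2^{22}N^2\le K$. Put
$$
\theta=\frac1{16N},\qquad\mu=\frac1{2^{10}N^2},\qquad\Lambda=\frac{100\sqrt N}\mu,\qquad\eta=\frac\theta{8\Lambda}.
$$
Take an even $\psi\in C^2(\mathbb R)$ with $\psi(0)=0$ and $0\le\psi''\le1$, such that $\psi''=1$ on $[2\theta,1]$ and $\psi''=0$ on $[0,\theta]\cup[2,\infty)$. Then $\psi$ vanishes on $[-\theta,\theta]$, $|\psi'|\le2$, and $\psi(t)\ge t^2/8$ for $4\theta\le|t|\le1$. For $V\in\mathbb R^{D\times N}$, define
$$
h(v)=\frac{\psi(v_1-1)}N+\sum_{j=2}^N\psi(v_j-v_{j-1}),\qquad
F_0(x)=h\big(\Lambda V^\top\rho(x/\Lambda)\big)+\frac\mu2\|x\|^2 .
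$$

Suppose that $\|V^\top V-I\|\le\eta$. We have $0\preceq\nabla^2h\preceq5I$ and $\|\nabla h\|\le4\sqrt N$. By (4), $F_0$ is $6$-smooth and $(\mu/2)$-strongly convex.

The point $x$ with $\Lambda\rho(x/\Lambda)=V(V^\top V)^{-1}\mathbf 1$ has $\|x\|^2\le2N$ and makes the first term of $F_0$ vanish. Thus $\min F_0\le\mu N=2^{-10}/N$. Since $h\ge0$, the minimizer has squared norm at most $2N$. Also $F_0(0)-\min F_0\le1/(2N)$.

Now let $V$ have independent $\mathcal N(0,1/D)$ entries, with $D\ge24N^2/\eta^2$. Put $v^t=\Lambda V^\top\rho(x^t/\Lambda)$, and apply Lemma 6 with $L=1$ and $\zeta^t=\nabla h(v^t)$. With probability at least $7/8$, we have $\|V^\top V-I\|\le\eta$, and each $v^t$ is within $\theta/2$ of the span of $\zeta^1,\dots,\zeta^{t-1}$. Induction on $t$ then shows that $|v_j^t|\le\theta/2$ for $j\ge t$ and that $\zeta^t$ is supported on the first $t$ coordinates. So $v=v^{n+1}$ satisfies $|v_N|\le\theta/2$.

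If $v_1\le1/2$, then $h(v)\ge1/(32N)$. Otherwise $|v_N-v_1|\ge1/4$, and Jensen's inequality gives
$$
h(v)\ge(N-1)\,\psi\Big(\frac1{4(N-1)}\Big)\ge\frac{1}{2^7N}.
$$
In both cases strong convexity yields
$$
\|\nabla F_0(\hat x)\|^2\ge\mu\big(F_0(\hat x)-\min F_0\big)>2^{-18}N^{-3}.
$$

Hence, for some $V$ with $\|V^\top V-I\|\le\eta$, the expected gradient norm exceeds $\varepsilon_0=2^{-10}N^{-3/2}$. At accuracy $\varepsilon_0$, both ratios in A2 are at most $2^{22}N^2\le K$. Rescaling the argument and the values of $F_0$ matches any prescribed $H$ and $\varepsilon$, and preserves these ratios. Thus $n^\star>n$, which proves $n^\star\gtrsim\sqrt K$. ∎

## D Technical bounds

### D.1 Adaptive products with Gaussian matrices

Let $\Omega_1,\dots,\Omega_L$ be independent $D\times M$ matrices with independent $\mathcal N(0,1/D)$ entries. Each round $t=1,\dots,n$ has two steps.

1. Vectors $x_\ell^t\in\mathbb R^D$ are chosen for all $\ell$, and the products $\Omega_\ell^\top x_\ell^t$ are revealed.
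2. Vectors $\zeta_\ell^t\in\mathbb R^M$ are chosen for all $\ell$, and the products $\Omega_\ell\zeta_\ell^t$ are revealed.

Finally, vectors $x_\ell^{n+1}$ are chosen. Every choice is a measurable function of an independent seed and of what has been revealed so far.

**Lemma 6.** *Let $0<\eta\le1/4$, $M\ge n+1$ and $D\ge24LM^2/\eta^2$. With probability at least $7/8$, the following hold for all $\ell$. First, $\|\Omega_\ell^\top\Omega_\ell-I\|\le\eta$. Second, for every $t\le n+1$ there is $\zeta\in\operatorname{span}\{\zeta_\ell^i:i<t\}$ such that*
$$
\|\zeta\|\le2\|x_\ell^t\|,\qquad\|\Omega_\ell^\top x_\ell^t-\zeta\|\le4\eta\|x_\ell^t\| .
$$

*Proof.* We use Gaussian conditioning, as in Bolthausen (2014). Suppose that an isotropic centered Gaussian vector is observed through finitely many adaptively chosen linear functionals. Conditionally on the observations, its projection onto the orthogonal complement of those functionals is still isotropic and centered Gaussian, with the same variance. This follows by induction, because each functional is fixed once the earlier observations are given. We apply this fact to $(\Omega_1,\dots,\Omega_L)$ with the Frobenius inner product.

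Fix $\ell$ and drop it from the notation. Let $e^t$ be the normalized projection of $x^t$ onto the orthogonal complement of $\operatorname{span}\{x^i,\Omega\zeta^i:i<t\}$. Set $e^t=0$ if this projection vanishes. The nonzero vectors $e^t$ are orthonormal, and $e^t$ is determined before anything is revealed in round $t$.

Condition on the seed and the first $t-1$ rounds. If $b\in\operatorname{span}\{\zeta^i:i<t\}$, then $(e^t)^\top\Omega b=0$. If $b$ is a unit vector orthogonal to that span, then the matrix $e^tb^\top$ is orthogonal to every observed functional. In that case $(e^t)^\top\Omega b$ is centered with variance at most $1/D$. Hence $\mathbb E\|\Omega^\top e^t\|^2\le M/D$.

A direct computation also gives $\mathbb E\|\Omega^\top\Omega-I\|_{\mathrm F}^2=(M^2+M)/D$. By Markov's inequality, with probability at least $1-3LM^2/(\eta^2D)\ge7/8$, every block satisfies
$$
\|\Omega^\top\Omega-I\|\le\eta,\qquad\sum_{t\le n+1}\|\Omega^\top e^t\|^2\le\eta^2 .
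$$

Work on this event. By induction on $t$, we can write $x^t=q+\Omega\zeta$ with $q\in\operatorname{span}\{e^i:i\le t\}$ and $\zeta\in\operatorname{span}\{\zeta^i:i<t\}$. Orthonormality gives $\|\Omega^\top q\|\le\eta\|q\|$. Therefore
$$
\|x^t\|^2\ge\|q\|^2+(1-\eta)\|\zeta\|^2-2\eta\|q\|\|\zeta\|\ge\tfrac12\big(\|q\|^2+\|\zeta\|^2\big),
$$
so $\|q\|,\|\zeta\|\le2\|x^t\|$. Finally, $\Omega^\top x^t-\zeta=\Omega^\top q+(\Omega^\top\Omega-I)\zeta$ has norm at most $4\eta\|x^t\|$. ∎

### D.2 Stochastic extragradient

The following estimate for stochastic extragradient (Juditsky et al., 2011) is standard. We prove it in the form we need.

**Lemma 7.** *Let $\Gamma$ be $\mu$-strongly monotone and $\kappa\mu$-Lipschitz, with zero $\bar x$ and unbiased estimates of variance at most $\sigma^2$. Then $m$ extragradient steps with step sizes $\eta_k=2/(\mu(k+8\kappa))$ satisfy (15) with $\nu=1$.*

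*Proof.* One step is $y=x-\eta g$, $x^+=x-\eta g'$, where $g$ and $g'$ are fresh estimates at $x$ and $y$. Expanding the square,
$$
\|x^+-\bar x\|^2=\|x-\bar x\|^2-2\eta\langle g',y-\bar x\rangle-\|y-x\|^2+\eta^2\|g'-g\|^2 .
$$
Given $x$, we have
$$
\begin{aligned}
\mathbb E\|g'-g\|^2&\le3\kappa^2\mu^2\,\mathbb E\|y-x\|^2+6\sigma^2,\\
2\,\mathbb E\langle g',y-\bar x\rangle&\ge2\mu\,\mathbb E\|y-\bar x\|^2\ge\mu\|x-\bar x\|^2-2\mu\,\mathbb E\|y-x\|^2 .
\end{aligned}
$$
Since $\eta_k\kappa\mu\le1/4$, the mean squared error $d_k$ after $k$ steps satisfies
$$
d_k\le(1-\eta_k\mu)d_{k-1}+6\eta_k^2\sigma^2 .
$$
With $W_k=(k+8\kappa)(k+8\kappa-1)$, this gives $W_kd_k\le W_{k-1}d_{k-1}+24\sigma^2/\mu^2$. Summing over $k\le m$ yields
$$
d_m\le\frac{64\kappa^2d_0}{m^2}+\frac{24\sigma^2}{\mu^2m}.\qquad∎
$$
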